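# Variational Bayes Neural Network Classifiers: Comparison with the True Posterior and a Sharp Square-Root Width Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian neural networks are usually fitted by variational Bayes, and the accuracy lost by doing so has been judged by comparing upper bounds. This paper compares the two procedures directly. The model is a one-hidden-layer sigmoid classifier with $k$ nodes, a standard normal prior and a mean-field Gaussian variational family, fitted to $n$ observations. For every bounded true function, the Hellinger error of the variational predictive is at most the root average Kullback–Leibler risk of exact Bayesian prediction plus $n^{-1/2}$, up to logarithmic factors, plus a multiple of $k/n$. No smoothness or approximation condition is assumed. Variational inference therefore loses only logarithms when $k\le\sqrt n$. In sufficiently high fixed dimension, the term $k/n$ cannot be improved. For every width $k=n^a$ with $1/2<a<1$, we construct problems on which the variational classifier has excess misclassification risk of order $k/n$, while the exact Bayesian classifier with the same prior is better by a power of $n$.

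*Key Words: Classification accuracy; Hellinger distance; Marginal likelihood; Mean-field family; Overparametrization.*

## 1 Introduction

The posterior of a Bayesian neural network is expensive to sample, so in applications it is commonly replaced by the closest product of normal distributions. A user of this approximation wants to know how much worse the resulting classifier is than the one exact inference would have produced on the same problem.

Bhattacharya, Liu and Maiti (2020) studied this question for a single layer of $k\sim n^a$ sigmoid nodes, building on Lee (2000) and Bhattacharya and Maiti (2021). They assumed that the truth is well approximated by networks with controlled weights, and took $\epsilon_n^2\sim n^{-\delta}$ with $\delta<1-a$. They obtained excess classification risk $o(\epsilon_n^{2/3})$ for the variational posterior and $o(\epsilon_n)$ for the true posterior. Both are upper bounds, so they leave open whether a loss occurs.

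The general theory of Zhang and Gao (2020), Alquier and Ridgway (2020) and Yang, Pati and Bhattacharya (2020) bounds the variational risk by the optimal value of the variational objective. That approach removes the exponent $2/3$. For a dense network, however, it charges for every node and gives no rate better than $\sqrt{k/n}$. Adaptive rates over smoothness classes have been obtained through sparse priors or selection of the architecture (Chérief-Abdellatif 2020; Bai, Song and Cheng 2020; Ohn and Lin 2024), and through rescaled heavy-tailed priors (Castillo and Egels 2024). Kong and Kim (2024) treat exact posteriors with Gaussian priors.

On the negative side, Trippe and Turner (2018) observed that mean-field inference switches off most nodes. Coker et al. (2022) proved that, for fixed data and a width-scaled prior, it can revert to the prior as the width diverges. Nakajima and Watanabe (2007) computed the variational generalization error of linear networks. For a nonlinear network, we know of no earlier bound on the variational risk in terms of the exact Bayesian risk, and no matching lower bound on the loss. *This paper makes three contributions.*

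First, we prove a comparison valid for every bounded truth. Let $r_n^2$ be the average Kullback–Leibler (KL) risk of the exact posterior predictive. Then the Hellinger error and the excess classification risk of the variational predictive are, in expectation, at most
$$(\log n)^C\,(r_n+n^{-1/2})+C\,k/n .$$

Second, we show that rates transfer. If the true posterior contracts at a polynomial rate in KL distance, for whatever reason, the variational classifier inherits the corresponding rate, up to a factor $n^{o(1)}$ and the same term $k/n$.

Third, we show that the loss $k/n$ does occur, in misclassification risk, at every polynomial width between $\sqrt n$ and $n$. The size of the loss is thus an additive $k/n$, and $\sqrt n$ is the width at which it starts to matter.

Section 2 sets up the model and Section 3 the two inference procedures. Section 4 states the results and outlines the argument, and Section 5 discusses their limits. All proofs are in the Appendix.

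## 2 The Network Classifier and Its Likelihood

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(X,Y)$. Here $X$ is uniform on $\mathcal X=[0,1]^p$ with $p$ fixed, $Y\in\{0,1\}$, and
$$P(Y=1\mid X=x)=\sigma(\eta_0(x)),\qquad \sigma(u)=\frac{e^u}{1+e^u}.$$
For a function $\eta$, let $\ell_\eta(y,x)=\sigma(\eta(x))^y\{1-\sigma(\eta(x))\}^{1-y}$, and put $\ell_0=\ell_{\eta_0}$. The Hellinger and KL distances between such densities are $d_{\rm H}\le1$ and $d_{\rm KL}$.

With $\tilde x=(1,x)$ and $\psi_\gamma(x)=\sigma(\gamma^\top\tilde x)$, a network with $k$ nodes is
$$\eta_\theta(x)=\beta_0+\sum_{j=1}^k\beta_j\psi_{\gamma_j}(x).$$
Its parameter consists of the blocks $\theta_0=\beta_0$ and $\theta_j=(\beta_j,\gamma_j)\in\mathbb R^{p+2}$. We write $\ell_\theta=\ell_{\eta_\theta}$, $L(\theta)=\prod_i\ell_\theta(y_i,x_i)$ and $L_0=\prod_i\ell_0(y_i,x_i)$. For a network $t$ with $m$ nodes, put
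$$\operatorname{cost}(t)=m+\|t\|_2^2 .$$

The Bayes classifier is $C^{\rm Bayes}=1\{\eta_0\ge0\}$. The classifier $C_\eta=1\{\eta\ge0\}$ has excess misclassification risk
$$\operatorname{ex}(C_\eta)=\int|2\sigma(\eta_0)-1|\,1\{C_\eta\ne C^{\rm Bayes}\}\,dx\le2\|\sigma(\eta)-\sigma(\eta_0)\|_2. \tag{1}$$

We make two assumptions.

**(A1)** $\eta_0$ is measurable and $\|\eta_0\|_\infty\le H$.

**(A2)** $1\le k\le n^a$ for a fixed $a<1$.

Under (A1), $d_{\rm H}(\ell_0,\ell_\eta)$ and $\|\sigma(\eta)-\sigma(\eta_0)\|_2$ agree up to factors depending only on $H$.

## 3 Exact and Variational Bayesian Inference

### 3.1 Prior choice

The prior is $\Pi=N(0,I)$, the choice implemented by Bhattacharya, Liu and Maiti (2020). Let $\pi$ be the true posterior. As in their paper, put
$$B_n=-\log\int\frac{L(\theta)}{L_0}\,d\Pi(\theta).$$
Let $\tilde\ell_i$ be the posterior mean of $\ell_\theta$ given the first $i$ observations, with the width $k$ held fixed. The chain rule for the marginal likelihood (see Yang and Barron 1999) shows that $B_n$ is the total excess logarithmic loss of exact Bayesian prediction along the sample. In particular,
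$$r_n^2:=\frac1n\sum_{i=0}^{n-1}\mathbb E\,d_{\rm KL}(\ell_0,\tilde\ell_i)=\frac{\mathbb EB_n}{n},$$
where $\mathbb E$ denotes expectation over the data. Since $\mathbb Ee^{-B_n}=1$, we also have $\mathbb EB_n^+\le nr_n^2+1$.

### 3.2 Variational inference

Let $\mathcal Q_n$ be the family of nondegenerate normal laws for $\theta$ with diagonal covariance. A variational posterior is any
$$\pi^*\in\operatorname*{argmin}_{q\in\mathcal Q_n}d_{\rm KL}(q,\pi),$$
or equivalently any maximizer of the evidence lower bound (ELBO), $E_q\log L(\theta)-d_{\rm KL}(q,\Pi)$. One exists because $L\le1$ and $d_{\rm KL}(q,\Pi)$ has compact sublevel sets in $\mathcal Q_n$. Our statements in probability hold for all maximizers simultaneously. Expectations refer to any measurable choice.

### 3.3 Classification using the two posteriors

Define $\hat\eta$ and $\tilde\eta$ by
$$\sigma(\hat\eta(x))=\int\sigma(\eta_\theta(x))\,d\pi^*,\qquad\sigma(\tilde\eta(x))=\int\sigma(\eta_\theta(x))\,d\pi .$$
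The variational predictive is $\hat\ell=\ell_{\hat\eta}$ and the variational classifier is $\hat C=C_{\hat\eta}$. The classifier of the true posterior is $\tilde C=C_{\tilde\eta}$.

## 4 Theoretical Properties: Predictive and Classification Loss

### 4.1 Comparison with the true posterior and its implications

**Theorem 4.1.** *There are $C$ and $n_0$, depending only on $p,H,a$, such that the following holds under (A1) and (A2) for $n\ge n_0$. With probability at least $1-1/n$,*
$$d_{\rm H}^2(\ell_0,\hat\ell)\le(\log n)^C\,\frac{1+B_n^+}{n}+C\Big(\frac kn\Big)^2 .$$
*Moreover,*
$$\mathbb E\,d_{\rm H}^2(\ell_0,\hat\ell)\le(\log n)^C\Big(r_n^2+\frac1n\Big)+C\Big(\frac kn\Big)^2 .$$

When $k\le\sqrt n$, the last term is at most $C/n$ and can be dropped. The variational predictive then matches the average performance of exact Bayes, up to logarithms, on every problem. If $\sigma(\hat\eta)$ is clipped to $[1/n,1-1/n]$, the left side may be replaced by the KL risk at the price of one more factor $\log n$.

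The next theorem relates $r_n$ to approximation and to posterior contraction. Put
$$\Phi_n=1+\inf\big\{n\,d_{\rm KL}(\ell_0,\ell_t)+\operatorname{cost}(t):\ t\text{ has at most }k\text{ nodes}\big\}.$$

**Theorem 4.2.** *Assume (A1) and (A2).*

1. *For $n\ge n_0$, $\ nr_n^2\le(\log n)^C\,\Phi_n$.*
2. *Let $\eta_0$ be fixed, let $k=k_n$ be nondecreasing, and let $0<\delta\le1$. If $\pi\{\theta:d_{\rm KL}(\ell_0,\ell_\theta)>n^{-\delta}\}\to0$ in probability, then $\Phi_n\le n^{1-\delta+o(1)}$.*

Part 2 shows that approximability by networks of small cost, which is usually assumed, is necessary for the true posterior to contract.

### 4.2 Discussion of the proof

The first step reads a small network off the true posterior. Nodes with weights of size $O(\sqrt{\log n})$ sum, up to a negligible error, to a polynomial of degree about $(\log n)^2$, however many of them there are. The prior charges for all other nodes. A typical posterior draw can therefore be rewritten as a network of cost $N\le(\log n)^C(1+B_n^+)$. Vaintrob and Hänni (2026) prove a related compression result, up to polynomial factors, for Gibbs posteriors of differently scaled networks on the Boolean cube.

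The second step concerns the objective $F(q)=\log L_0-{\rm ELBO}(q)$. Each node contributes about $\frac12\log n$ or more to it, so $F(\pi^*)$ can be far larger than $N$. We identify the price $\mathfrak c^*$ of an unused node and show that
$$\boxed{\;k\mathfrak c^*+c\,n\,d_{\rm H}^2(\ell_0,\hat\ell)-C\Big(N+\frac{k^2}n\Big)\ \le\ F(\pi^*)\ \le\ k\mathfrak c^*+C\Big(N+\frac{k^2}n\Big).\;}$$
The large term $k\mathfrak c^*$ cancels.

Informally, the remainder arises as follows. Unused nodes add noise of variance $v\asymp k/n$ to the logit. Averaging over this noise turns a logit $u$ into about $u-\frac v2\tanh(u/2)$, the moderation effect described by MacKay (1992). To compensate, the network must represent $\eta_0+\frac v2\tanh(\eta_0/2)$. With one hidden layer, this function can be much more expensive than $\eta_0$.

### 4.3 Classification accuracy

**Corollary 4.3.** *Under (A1) and (A2), for $n\ge n_0$,*
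$$\mathbb E\operatorname{ex}(\hat C)\le(\log n)^C(r_n+n^{-1/2})+Ck/n .$$
*Under the conditions of Theorem 4.2, part 2, $\ \mathbb E\operatorname{ex}(\hat C)\le n^{-\delta/2+o(1)}+Ck_n/n$.*

For example, let $\eta_0$ be a fixed finite network and $k=\lfloor\sqrt n\rfloor$. Up to factors $n^{o(1)}$, the bound of Bhattacharya, Liu and Maiti (2020) is $n^{-1/6}$, the bound through the value of the objective is $n^{-1/4}$, and ours is $n^{-1/2}$.

Above this width the term $k/n$ is attained.

**Theorem 4.4.** *Let $1/2<a<1$, $k=\lfloor n^a\rfloor$, $p\ge21$ and $d=\lfloor p/3\rfloor$. Let $0<\kappa<(a-\frac12)(\frac13-\frac2d)$.*

1. *There are $c>0$ and infinitely differentiable truths $\eta_{0,n}$, bounded by $4$, such that $r_n=o(n^{-\kappa}k/n)$ and, with probability tending to one,*
$$\operatorname{ex}(\hat C)\ge c\,\frac kn,\qquad\operatorname{ex}(\tilde C)\le n^{-\kappa}\,\frac kn .$$
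2. *There is a single continuous $\eta_0$ for which these two inequalities hold, with $1/\log n$ in place of $c$, with probability tending to one along a subsequence of sample sizes.*

The loss can be avoided by selecting the width with the ELBO, a device studied by Chérief-Abdellatif (2020).

**Corollary 4.5.** *Fit variational posteriors of widths $1,\dots,k$ and keep one with the largest ELBO. Its predictive satisfies both bounds of Theorem 4.1 without the term $C(k/n)^2$, where $B_n$ and $r_n$ still refer to the true posterior of width $k$.*

## 5 Discussion and Conclusion

For this model, mean-field inference is as accurate as exact inference, in the sense of Theorem 4.1, up to width $\sqrt n$. Beyond that width it can misclassify polynomially more often, in excess of the Bayes error, even though it remains consistent and the ELBO is maximized exactly.

The results concern global maximizers of the ELBO and do not address how to find them. The powers of $\log n$ depend on $p$. The benchmark $r_n$ measures logarithmic loss, so Corollary 4.3 does not compare the two misclassification risks on each individual problem. Theorem 4.4 needs $p\ge21$, and we do not know the smallest dimension in which the loss appears. Deeper networks can represent $\tanh(\eta_0/2)$ with an extra layer, so their threshold may differ.

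## 6 Appendix

## (A) Comparison with the true posterior

### A.1 Definitions

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on $p,H,a$ and may change from line to line. Put
$$\lambda=\log n,\qquad\varsigma=k/n,\qquad J=\lceil(2p+20)\lambda\rceil,\qquad D=\lceil\lambda^2\rceil .$$
Let $\mathcal P$ be the space of polynomials of degree at most $D$ on $\mathcal X$, so that $\dim\mathcal P\le C\lambda^{2p}$. "Within" refers to the supremum norm. Let $b(u)=\log(1+e^u)$ and $\tilde y=2y-1$. Then
$$-\log\ell_\eta(y,x)=b(\eta(x))-y\eta(x)=b(-\tilde y\eta(x)).$$

**Definition A.1.** Let $K_0=(1+b(H))/\sigma(-H)$ and $M_0=K_0+b(H)$. For a function $\eta$, with $\Delta=\eta-\eta_0$, put
$$\Lambda(\eta)=\sum_i\log\frac{\ell_0}{\ell_\eta}(y_i,x_i),\qquad T(\eta)=\sum_i(-\tilde y_i\eta(x_i)-M_0)^+,$$
$$\rho(\eta)=\int\min(1,\Delta^2)\,dx,\qquad\rho_n(\eta)=\frac1n\sum_i\min(1,\Delta(x_i)^2).$$
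We write $\Lambda(\theta)$ for $\Lambda(\eta_\theta)$, and similarly for the others. For a law $q$ of $\theta$, put
$$F(q)=E_q\Lambda+d_{\rm KL}(q,\Pi)=B_n+d_{\rm KL}(q,\pi).$$

The functional $\Lambda$ is convex and $n$-Lipschitz in the supremum norm. Also $\|\sigma(\eta)-\sigma(\eta_0)\|_2^2\le\rho(\eta)$.

**Definition A.2.** A block $\theta_j$, $0\le j\le k$, is *large* if $\|\theta_j\|^2>A\lambda$. Let $W(\theta)$ be the sum of $\|\theta_j\|^2$ over the large blocks.

The constant $A\ge16$ is chosen so large that Lemma A.6 holds, and that every Gaussian vector $Z\in\mathbb R^{p+2}$ with $E\|Z\|^2\le M$ satisfies
$$E\big[\|Z\|^21\{\|Z\|^2>A\lambda\}\big]\le1/n. \tag{2}$$
Here $M\ge p+2$ is a constant such that
$$\frac z8\ge\sqrt{(p+1)z}+\frac{p+4}2+\frac12\log\frac{16}{b''(H+1)}\qquad\text{for all }z>M. \tag{3}$$

Since $e^{z/4}1\{z>A\lambda\}\le n^{-2}e^{3z/8}$, we have $\int e^{W/4}d\Pi\le(1+Cn^{-2})^{k+1}\le e$. The Donsker–Varadhan inequality gives, for every $q$,
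$$d_{\rm KL}(q,\Pi)\ge E_qW/4-1. \tag{4}$$

For networks $t,t'$ of equal width,
$$\|\eta_{t'}-\eta_t\|_\infty\le C(1+\operatorname{cost}(t))\|t'-t\|_\infty. \tag{5}$$
Hence, if $\operatorname{cost}(t)\le n$, the law $q_t=N(t,n^{-10}I)$ satisfies
$$E_{t'\sim q_t}\|\eta_{t'}-\eta_t\|_\infty\le n^{-3},\qquad d_{\rm KL}(q_t,N(0,I))\le C\lambda(1+\operatorname{cost}(t)). \tag{6}$$

**Definition A.3.** A function $f\in C^J(\mathbb R^d)$, $d\le p$, is *$\Omega$-smooth* if $|\partial_u^jf|\le\Omega^j$ for all unit vectors $u$ and all $0\le j\le J$.

We use four facts about this notion.

- **(S1)** By Leibniz's rule, the product of an $\Omega$-smooth and an $\Omega'$-smooth function is $(\Omega+\Omega')$-smooth.
- **(S2)** Every interval has a $C^\infty$ cutoff with values in $[0,1]$ that equals one on the interval, vanishes at distance $\epsilon$ or more from it, and is $(CJ/\epsilon)$-smooth. To obtain it, convolve an indicator with $J$ smooth densities of width $\epsilon/J$.
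- **(S3)** We have $|\sigma(z)|\le1$ for $|\operatorname{Im}z|\le1$. Cauchy's estimate gives $|\sigma^{(j)}|\le j!$, so $\psi_\gamma$ is $J\|\gamma\|$-smooth.
- **(S4)** Let $f$ be $\Omega$-smooth and supported in $[-1,2]^d$, with $1\le\Omega\le n$. On the torus $[-\pi,\pi]^d$, integration by parts bounds its Fourier coefficient at $\omega$ by $(\Omega/\|\omega\|)^J$. So $f$ is within $n^{-10}$ of its Fourier sum over $\|\omega\|\le3\Omega$.

### A.2 Lemmas

The first lemma follows the Fourier approach of Barron (1993) and Mhaskar and Micchelli (1995), keeping track of the weights.

**Lemma A.4.** *Let $f$ be a real trigonometric polynomial, bounded by $2$ on the torus, with at most $S$ frequencies, each of length at most $\Omega$, where $J\le\Omega\le n$. On $\mathcal X$, it is within $n^{-10}$ of a network without intercept of cost at most $C\lambda S\Omega^3$.*

*Proof.* The function $f$ is a sum of at most $S\le(3n)^p$ terms $\alpha\cos(\omega^\top x+\varphi)$ with $|\alpha|\le2$ and $|\varphi|\le\pi$. The kernel $\vartheta(u)=\sigma(u+\pi/2)-\sigma(u-\pi/2)$ is $O(e^{-|u|})$ and has Fourier transform $2\pi\sin(\pi\xi/2)/\sinh(\pi\xi)$. Poisson summation gives
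$$\frac1J\sum_{l\in\mathbb Z}\vartheta(u-l/J)\cos(l/J)=\frac{2\pi}{\sinh\pi}\cos u+O(e^{-J}).$$
For $|u|\le C\Omega$, the terms with $|l|/J>C\Omega+J$ contribute $O(e^{-J})$. Each cosine is thus reproduced to accuracy $O(e^{-J})$ by $O(J\Omega)$ nodes with $|\beta_j|\le C$ and $\|\gamma_j\|\le C\Omega$. Summing over the terms proves the lemma. ∎

**Lemma A.5.**

1. *If $\|\gamma\|^2\le A\lambda$, then $\psi_\gamma$ is within $n^{-10}$ of some $P_\gamma\in\mathcal P$, which depends continuously on $\gamma$.*
2. *Let $P\in\mathcal P$ with $\|P\|_\infty\le V\le n^3$, and let $r\ge1$ be an integer. Then $P$ is within $n^{-6}$ of a network without intercept that has at most $r\lambda^C$ nodes and cost at most $\lambda^C(r+V^2/r)$.*

*Proof.* 1. Let $R=\sqrt{(p+1)A\lambda}$. By (S3), $u\mapsto\sigma(Ru)$ is analytic and bounded by one in the Bernstein ellipse with parameter $1+1/R$. Its Chebyshev sum of degree $D$ has error at most $2R(1+1/R)^{-D}\le n^{-10}$ on $[-1,1]$. Substitute $u=\gamma^\top\tilde x/R$.

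2. Markov's inequality for polynomials gives $|\partial^\alpha P|\le(2D^2)^{|\alpha|}V$ on $\mathcal X$. By Taylor's formula, the same bound holds on $[-D^{-2},1+D^{-2}]^p$ with an extra factor $e^{2p}$. Multiplying $P/(e^{2p}V)$ by cutoffs from (S2) therefore extends it to a $C\lambda^5$-smooth function supported in this larger cube. By (S4) and Lemma A.4, the extension is within $2n^{-10}$ on $\mathcal X$ of a network of cost $\lambda^C$. Take $r$ copies of this network and multiply their output weights by $e^{2p}V/r$. ∎

By part 1, every $\theta$ admits a decomposition
$$\|\eta_\theta-f_\theta-P_\theta\|_\infty\le n^{-8},\qquad P_\theta\in\mathcal P,\quad\|P_\theta\|_\infty\le n^2. \tag{7}$$
Here $f_\theta$ is the network formed by the large blocks. It has supremum norm at most $W(\theta)$ and cost at most $2W(\theta)$.

**Lemma A.6.** *For $A$ large enough, with probability at least $1-n^{-2}$, all $\theta$ satisfy*
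$$\Lambda(\theta)\ge cn\{\rho(\theta)+\rho_n(\theta)\}+T(\theta)-W(\theta)/32-\lambda^{2p+2}. \tag{8}$$
*Let $\mathbb D_nf=n^{-1}\sum_if(x_i)-\int f$. For any nonrandom $g$ with $|g|\le1$, with probability at least $1-n^{-2}$, all $\theta$ satisfy*
$$\big|\mathbb D_n[g\{\sigma(\eta_\theta)-\sigma(\eta_0)\}]\big|\le\rho(\theta)+\{W(\theta)+\lambda^{2p+2}\}/n. \tag{9}$$

*Proof.* Fix $\eta$ and let $\zeta=\min\{\log(\ell_0/\ell_\eta),K_0\}$. We have $\log(\ell_0/\ell_\eta)\ge(-\tilde y\eta)^+-b(H)$. Hence
$$\Lambda\ge\sum_i\zeta(y_i,x_i)+T,\qquad|\zeta|\le K_0\min(1,|\Delta|).$$
If neither label is truncated at $x$, then $\mathbb E[\zeta\mid x]$ is a Bernoulli KL distance. Otherwise it is at least $\sigma(-H)K_0-b(H)=1$. In both cases $\mathbb E[\zeta\mid x]\ge3c\min(1,\Delta(x)^2)$.

The variable $\zeta-c\min(1,\Delta^2)$ is therefore bounded, with mean at least $2c\rho$ and second moment at most $C\rho$. By Bernstein's inequality, with probability at least $1-e^{-z}$,
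$$\sum_i\zeta(y_i,x_i)\ge cn(\rho+\rho_n)-Cz. \tag{10}$$

Consider the parameters with $\|\theta\|\le n$ and exactly $m$ large blocks. By (5) and (7), their functions have a $1/n$-net of log-cardinality at most $z_m=C\lambda(m+\lambda^{2p})$, where $C\ge3$ does not depend on $A$. Apply (10) with $z=2z_m$ to every net element and every $m$. Passing from a net element to $\eta_\theta$ changes both sides by $O(1)$. Since $\lambda m\le W(\theta)/A$, (8) follows once $A$ is large.

If $\|\theta\|>n$, then $W(\theta)\ge n^2/2$ and $\Lambda\ge T-Cn$, so (8) is immediate.

For (9), Bernstein's inequality bounds the deviation for a fixed $\eta$ by $\rho+Cz/n$ with probability at least $1-2e^{-z}$. Use the same nets, and note that (9) is also immediate when $\|\theta\|>n$. ∎

Partition $\mathcal X$ into cubes of side $1/(4pD^2)$. Let $\mathcal A_n$ be the event that (8) holds and that every cube contains at least $n\lambda^{-4p-1}$ observations of each label. By Lemma A.6 and Chernoff's bound, $\mathcal A_n$ has probability at least $1-1/n$.

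**Lemma A.7.** *On $\mathcal A_n$, every $\eta_\theta$ is within $n^{-2}$ of a network $t$ with at most $k$ nodes and*
$$\operatorname{cost}(t)\le\lambda^C\{1+W(\theta)+\Lambda^+(\theta)\}.$$

*Proof.* Use (7), and let $V=\|P_\theta\|_\infty$. By Markov's inequality for polynomials, on some cube of the partition $P_\theta$ has constant sign and modulus at least $V/2$. Counting only the observations in that cube whose label has the opposite sign,
$$\Lambda(\theta)+nb(H)\ge\sum_i(-\tilde y_i\eta_\theta(x_i))^+\ge n\lambda^{-4p-1}\{V/2-W(\theta)-1\}.$$
So $V\le\lambda^C(1+W+\Lambda^+)$. Represent $P_\theta$ by Lemma A.5 with $r=\lfloor V\rfloor+1$, and add $f_\theta$. This network has the required accuracy and cost.

If it has more than $k$ nodes, then $k\le\lambda^C(1+W+\Lambda^+)$. In that case take $t=\theta$, whose cost is at most $k+(k+1)A\lambda+W$. ∎

### A.3 Propositions

For a network $t$, put $N(t)=\lambda^{2p+2}+\Lambda^+(t)+n\rho_n(t)+\lambda\operatorname{cost}(t)$.

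**Proposition A.8.** *On $\mathcal A_n$, every law $q$ satisfies*
$$E_q[\Lambda^++W+n\rho+n\rho_n]\le C\{F(q)^++\lambda^{2p+2}\}. \tag{11}$$
*Moreover, some network $t$ with at most $k$ nodes has $N(t)\le\lambda^C(1+B_n^+)$.*

*Proof.* By (4), $F(q)\ge E_q[\Lambda+W/4]-1$. By (8), $\Lambda+W/32+\lambda^{2p+2}$ dominates both $\Lambda^+$ and $cn(\rho+\rho_n)$. This gives (11).

Take $q=\pi$, for which $F(\pi)=B_n$. Some $\theta$ makes the integrand in (11) no larger than its mean. Apply Lemma A.7 to this $\theta$. ∎

Given a variational posterior $\pi^*$, write $E$ for expectation under it. Let $m_j$ and $s_j$ be the mean and standard deviation of $\beta_j$, and let $e_j=E\|\theta_j\|^2$. Put
$$\mathcal I=\{1\le j\le k:e_j\le M\},\qquad\tau^2(x)=\sum_{j\in\mathcal I}s_j^2\psi_{\gamma_j}(x)^2,\qquad v(x)=E\tau^2(x).$$
Let $\bar\theta$ be $\theta$ with $\beta_j$ replaced by $m_j$ for every $j\in\mathcal I$. Conditionally on $\bar\theta$, the logit $\eta_\theta(x)$ is normal with mean $\eta_{\bar\theta}(x)$ and variance $\tau^2(x)$.

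**Proposition A.9.** *On $\mathcal A_n$, suppose that $t$ has at most $k$ nodes and $N=N(t)\le n/\lambda$. Then $1/n\le s_j^2\le C/n$ for $j\in\mathcal I$, and*
$$E[n\rho+n\rho_n+T+W](\bar\theta)+(k-|\mathcal I|)\le C(N+k^2/n). \tag{12}$$
*The residual $\mathcal R=\sigma(\hat\eta)-\sigma(\eta_0)$ satisfies, pointwise,*
$$\mathcal R=E[\sigma(\eta_{\bar\theta})-\sigma(\eta_0)]+\tfrac12\sigma''(\eta_0)\,v+O\big(\varsigma E\min(1,|\eta_{\bar\theta}-\eta_0|)+\varsigma^2\big). \tag{13}$$
*In particular, $\|\mathcal R\|_2^2\le C(N/n+\varsigma^2)$.*

*Proof.* **Step 1: a crude bound.** Pad $t$ to width $k$ with zero nodes. By (6), $F(\pi^*)\le C(N+k\lambda)$. Then (11) gives $E\rho_n(\theta)\le1/4$.

**Step 2: the output variances.** Differentiate $F$ in $s_j$ and use Gaussian integration by parts. This gives the usual stationarity equation (see Opper and Archambeau 2009):
$$s_j^{-2}=1+\sum_iE\big[b''(\eta_\theta(x_i))\,\psi_{\gamma_j}(x_i)^2\big]\le n .$$
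Draw $i$ uniformly and $\theta$ from $\pi^*$. By Step 1, $|\eta_\theta(x_i)|\le H+1$ with probability at least $3/4$. With probability $1/2$, $\gamma_j^\top\tilde x_i$ exceeds its mean, which is at least $-\sqrt{(p+1)e_j}$. Both happen with probability at least $1/4$, so
$$s_j^{-2}\ge\frac n{16}\,b''(H+1)\,e^{-2\sqrt{(p+1)e_j}}. \tag{14}$$
This proves the bounds on $s_j$ for $j\in\mathcal I$, and shows that $\tau^2\le C\varsigma$.

Let ${\rm KL}_j$ be the contribution of block $j$ to $d_{\rm KL}(\pi^*,\Pi)$. A coordinate with law $N(m,s^2)$ contributes
$$\tfrac12(m^2+s^2-1)-\log s\ \ge\ \tfrac14(m^2+s^2)-\tfrac12 .$$
Hence ${\rm KL}_0\ge e_0/4-1/2$. For $j\ge1$, keeping the logarithm for the coordinate $\beta_j$ gives ${\rm KL}_j\ge e_j/4-(p+2)/2-\log s_j$. By (14) and (3),
$${\rm KL}_j\ge\lambda/2+1+e_j/8\qquad(j\ge1,\ j\notin\mathcal I). \tag{15}$$

**Step 3: the price of an unused node.** Let $w_i=b''(\eta_0(x_i))$. For a mean-field law $q$ of a single node $(\beta,\gamma)$, put
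$$\mathfrak c(q)=d_{\rm KL}(q,N(0,I))+\tfrac12\operatorname{Var}_q(\beta)\sum_iw_iE_q\psi_\gamma(x_i)^2 .$$
Consider the law $N(0,1/n)\otimes N(0,I)$, together with the factors of $\pi^*$ indexed by $\mathcal I$, each with the mean of $\beta_j$ reset to zero. Let $q^*$ minimize $\mathfrak c$ among these finitely many laws, and let $\mathfrak c^*=\mathfrak c(q^*)$.

The first law shows that $0\le\mathfrak c^*\le\lambda/2+1$. Resetting a mean can only lower $\mathfrak c$, so every factor indexed by $\mathcal I$ has $\mathfrak c\ge\mathfrak c^*$. Under $q^*$, the weight $\beta$ is centred with variance at most $C/n$.

For $\xi\sim N(0,1)$ and $\tau^2\le C\varsigma$, Taylor's formula and the boundedness of $b'',b''',b''''$ give
$$E_\xi b(u+\tau\xi)=b(u)+\tfrac12w_i\tau^2+O\big(\varsigma\min(1,|u-\eta_0(x_i)|)+\varsigma^2\big). \tag{16}$$
Apply this conditionally on $\bar\theta$ and sum over $i$. The terms $\frac12\sum_iw_iv(x_i)$ and $\sum_{j\in\mathcal I}{\rm KL}_j$ add up to at least $|\mathcal I|\mathfrak c^*$. Let $\bar e$ be the sum of $e_j$ over $j\in\{0,\dots,k\}\setminus\mathcal I$. Using (15) for the remaining nodes,
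$$F(\pi^*)\ge k\mathfrak c^*+E\Lambda(\bar\theta)+\bar e/8-1-C\big\{kE\rho_n(\bar\theta)^{1/2}+k^2/n\big\}. \tag{17}$$

**Step 4: a competitor.** Give the intercept and the nodes of $t$ the law $q_t$, and give each remaining node the law $q^*$. This is a member of $\mathcal Q_n$. Condition on everything except the output weights of the remaining nodes and apply (16). With (6),
$$F(\pi^*)\le k\mathfrak c^*+\Lambda(t)+C\big\{\lambda(1+\operatorname{cost}(t))+k\rho_n(t)^{1/2}+k^2/n\big\}\le k\mathfrak c^*+C(N+k^2/n). \tag{18}$$

**Step 5: conclusion.** By (2), $EW(\bar\theta)\le\bar e+1$. Also $k-|\mathcal I|\le\bar e$. Compare (17) with (18), and apply (8) to $\bar\theta$:
$$cnE[\rho+\rho_n](\bar\theta)+ET(\bar\theta)+\tfrac3{32}\bar e\le C(N+k^2/n)+CkE\rho_n(\bar\theta)^{1/2}.$$
Since $Ck\rho_n^{1/2}\le\frac c2n\rho_n+C'k^2/n$, this proves (12).

Equation (13) is the expansion (16) with $\sigma$ in place of $b$. The last claim follows from (12), (13), Jensen's inequality and $v\le C\varsigma$. ∎

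### A.4 Theorems and Corollaries

**Proof of Theorem 4.1.** On $\mathcal A_n$, take $t$ from Proposition A.8. If $N(t)\le n/\lambda$, the first bound follows from Proposition A.9. Otherwise it holds after increasing $C$, because $d_{\rm H}\le1$. For the second bound, take expectations and use $\mathbb EB_n^+\le nr_n^2+1$. ∎

**Proof of Theorem 4.2.** *Part 1.* The zero network shows that $\Phi_n\le Cn$. It therefore suffices to consider networks $t$ with $m\le k$ nodes and cost at most $Cn$. We define a set $\mathcal S$ of parameters by three requirements.

- The intercept and the first $m$ nodes agree with $t$ up to $n^{-4}$ in each coordinate. This has prior probability at least $\exp\{-C\lambda(1+\operatorname{cost}(t))\}$.
- $\|\gamma_j\|^2\le A\lambda$ for all $j>m$. By (2), this has probability at least $1/2$.
- Given these $\gamma_j$, the linear map $(\beta_j)_{j>m}\mapsto\sum_{j>m}\beta_jP_{\gamma_j}$ has rank at most $\dim\mathcal P$. We require the component of $(\beta_j)_{j>m}$ in its kernel to have norm at most $n$, and the orthogonal component to have norm at most $n^{-3}$. The two components are independent standard normal vectors, so the conditional probability is at least $\exp(-C\lambda^{2p+1})$.

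By (5) and Lemma A.5, $\|\eta_\theta-\eta_t\|_\infty\le1/n$ on $\mathcal S$. Hence
$$B_n\le\Lambda(t)+1-\log\Pi(\mathcal S).$$
Take expectations, use $\mathbb E\Lambda(t)=nd_{\rm KL}(\ell_0,\ell_t)$, and optimize over $t$.

*Part 2.* For large $n$, the following three events occur together with positive probability: $\mathcal A_n$; the bound $B_n^+\le4\mathbb EB_n^+$; and $\pi\{d_{\rm KL}(\ell_0,\ell_\theta)\le n^{-\delta}\}\ge3/4$. Fix such a sample. By part 1, (11) and Markov's inequality, some $\theta$ satisfies both
$$d_{\rm KL}(\ell_0,\ell_\theta)\le n^{-\delta}\qquad\text{and}\qquad\Lambda^+(\theta)+W(\theta)\le\lambda^C\Phi_n .$$
Lemma A.7 yields a network with at most $k_n$ nodes, KL distance at most $2n^{-\delta}$ and cost at most $\lambda^C\Phi_n$. This network is admissible at every sample size $n'\ge n$, so
$$\Phi_{n'}\le1+2n'n^{-\delta}+(\log n)^C\Phi_n .$$
Let $\varphi=\limsup\log\Phi_n/\log n\in[0,1]$. Choosing $n=\lceil(n')^s\rceil$ with $0<s<1$ gives $\varphi\le\max(1-s\delta,s\varphi)$. Hence $\varphi\le1-s\delta$. Let $s\uparrow1$. ∎

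**Proof of Corollary 4.3.** Combine (1) with Theorems 4.1 and 4.2. ∎

**Proof of Corollary 4.5.** Work on $\mathcal A_n$ with $t$ from Proposition A.8. As before, we may assume $N(t)\le n/\lambda$. At the width of $t$, or at width one if $t$ has no nodes, (6) gives $F(q_t)\le CN(t)$. The selected law $q$ therefore has $F(q)\le CN(t)$. Inequality (11) holds at every width up to $k$, because (4) does and padding with zero nodes preserves (8). So $E_q\rho\le CN(t)/n$, and Jensen's inequality completes the proof. ∎

## (B) Sharpness of the loss

Fix a closed interval $I\subset[0,1]$ of positive length. By (S1) and (S2), there is a $C\lambda$-smooth function $\chi$ on $\mathbb R^p$ with values in $[0,1]$ that is supported in $I^p$ and equals one on the concentric cube of one third the side. Constants may now depend on $I$.

### B.1 A lemma

The quantity $\rho$ does not detect very large logits on very small sets. Such spikes could affect linear functionals of the network, so they must be excluded.

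We use Dai and Temlyakov (2024, Theorem 2.5), applied to the trigonometric system, for which their condition (2.5) is Nikolskii's inequality with exponent $p\lambda$. Let $\mathcal T_S$ be the set of trigonometric polynomials that have at most $S$ frequencies, all in $[-n,n]^p$, and $L_1$ norm at most one for the uniform probability on the torus. Their result gives
$$\log(\text{covering number of }\mathcal T_S\text{ at sup-norm radius }u)\le CS\lambda^2/u,\qquad0<u\le S. \tag{19}$$

**Lemma B.1.** *Let $1\le N_0\le n^a$ be nonrandom. With probability tending to one, every $\theta$ with $W(\theta)+T(\theta)\le N_0$ has the following properties.*

1. *On the torus, $\chi\eta_\theta$ is within $1/n$ of a real trigonometric polynomial $U$ with at most $S=\lceil\lambda^CN_0\rceil$ frequencies, all in $[-n,n]^p$.*
2. *$\int|\chi\eta_\theta|\,1\{|\chi\eta_\theta|>C\}\,dx\le\lambda^CN_0/n$.*

*Proof.* 1. For each node, $\chi\psi_\gamma$ is $C\lambda(1+\|\gamma\|)$-smooth. By (S4), we may discard the frequencies longer than $3C\lambda(1+\|\gamma\|)$, a number that is at most $n$.

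Let $\gamma'$ be $\gamma$ without its intercept, and let $\omega$ lie at distance $z$ from $\mathbb R\gamma'$. Derivatives orthogonal to $\gamma'$ act only on $\chi$. Integration by parts in such a direction bounds the coefficient at $\omega$ by $(C\lambda/z)^J$. The frequencies with $z>3C\lambda$ can thus also be discarded, with total error at most $(3n)^p3^{-J}\le n^{-10}$.

At most $C\lambda^p(1+\|\gamma\|)$ frequencies remain. The large nodes therefore need at most $C\lambda^pW(\theta)$ frequencies in total. All other nodes, and the intercept, use frequencies in a single ball of radius $C\lambda^{3/2}$. Since $\sum_j|\beta_j|\le n^2$, part 1 follows.

2. For each $u=S2^{-l}$, $l\ge0$, take a $u$-net as in (19), and replace its elements by their real parts. For a net element $U'$, the number of $i$ with $-\tilde y_iU'(x_i)>3u$ is binomial, with mean at least $n\sigma(-H)\,|\{x\in\mathcal X:|U'(x)|>3u\}|$. A binomial mean is at most twice the count plus $8z$, except with probability $e^{-z}$. By a union bound, with probability tending to one, all levels and all net elements satisfy
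$$|\{x\in\mathcal X:|U'|>3u\}|\le\frac Cn\Big(\#\{i:-\tilde y_iU'(x_i)>3u\}+\frac{S\lambda^2}u\Big).$$

Let $V=\max(1,\|U\|_1)$. Then $U/V\in\mathcal T_S$ and $\|U\|_\infty\le VS\le n^4$. Take a level with $z=Vu\ge M_0+1$, and a net element $U'$ within $u$ of $U/V$.

If $|U(x)|>4z$, then $x\in\mathcal X$ and $|U'(x)|>3u$. If $-\tilde y_iU'(x_i)>3u$, then $-\tilde y_i\eta_\theta(x_i)\ge2z-1$, so observation $i$ contributes at least $z$ to $T(\theta)$. Hence
$$z\,|\{|U|>4z\}|\le C\{T(\theta)+VS\lambda^2\}/n .$$
Summing over the $O(\lambda)$ such levels,
$$\int|U|\,1\{|U|>8(M_0+1)\}\le C\lambda(N_0+VS\lambda^2)/n .$$
Since $S\lambda^3=o(n)$, this implies $V\le C+o(1)V$, so $V\le C$. Substituting this bound proves part 2. ∎

### B.2 The construction

Let $a,k,p,d,\kappa$ be as in Theorem 4.4, and put $N_*=k^2/n=n\varsigma^2\asymp n^{2a-1}$. Let $\Omega$ be a power of two with $\Omega^\nu\asymp N_*$, where $\nu<3d/2$. By the condition on $\kappa$, we may take $\nu$ so close to $3d/2$ that, for every fixed $C$,
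$$\lambda^C\Omega^{d+3}=o(n^{-2\kappa}N_*),\qquad\lambda^CN_*=o(\Omega^{3d/2}). \tag{20}$$

Let $\epsilon_0,\dots,\epsilon_{\Omega-1}\in\{\pm1\}$ be the Rudin–Shapiro signs. They satisfy $|\sum_l\epsilon_lz^l|\le\sqrt{2\Omega}$ for $|z|=1$ (Rudin 1959). Let $\chi_0$ be a cutoff from (S2) that is supported in $[0,1]$ and equals one on $[1/\lambda,1-1/\lambda]$. Define
$$\phi(u)=\sum_{l=0}^{\Omega-1}\epsilon_l\,\chi_0\Big(\Omega\,\frac{u-\min I}{|I|}-l\Big).$$
Then $\phi$ is supported in $I$ and is $C\lambda^2\Omega$-smooth. It equals $\pm1$ on $I$, apart from a set of measure at most $2/\lambda$. Moreover,
$$\sup_\omega\Big|\int\phi(u)e^{-i\omega u}du\Big|\le C\Omega^{-1/2}. \tag{21}$$
For $r=1,2,3$, let
$$g_r(x)=\prod_{l=(r-1)d+1}^{rd}\phi(x^{(l)}),\qquad G=g_1g_2g_3,$$
where $x^{(l)}$ is the $l$th coordinate of $x$. Call $x\in I^p$ *flat* if all three $g_r(x)$ lie in $\{\pm1\}$. The other points of $I^p$ have measure $O(1/\lambda)$.

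**Proposition B.2.** *Fix $h\in(0,1]$ and $f\in C^\infty(\mathbb R^p)$ with $|f|\le4$ and $f=0$ on $I^p$. There are $\varepsilon\in(0,1]$ and $c>0$ such that the truths*
$$\eta_0=f+h(g_1+g_2+2g_3)-\varepsilon\varsigma g_3$$
*satisfy $r_n=o(n^{-\kappa}\varsigma)$ and, with probability tending to one,*
$$\operatorname{ex}(\tilde C)\le\tfrac12n^{-\kappa}\varsigma,\qquad\operatorname{ex}(\hat C)\ge c\varsigma .$$

*Proof.* Assumption (A1) holds with $H=8$ for large $n$. Constants may depend on $h$ and $f$, but not on $\varepsilon\in(0,1]$ until it is chosen in Step 4.

**Step 1: the true posterior.** By (S4), $g_r$ is within $n^{-10}$ of a trigonometric polynomial with at most $\lambda^C\Omega^d$ frequencies, each of length at most $\lambda^C\Omega$. Multiplying by the Fourier sum of $\chi$ gives the same statement for $\chi g_r$, with error $3n^{-10}$. By Lemma A.4, each of these six functions is within $n^{-9}$ of a network without intercept of cost at most
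$$n_1=\lceil\lambda^C\Omega^{d+3}\rceil .$$

After multiplication by a fixed cutoff equal to one on $\mathcal X$, the function $f$ has rapidly decreasing Fourier coefficients. Lemma A.4 therefore represents it to accuracy $n^{-9}$ at cost $n^{o(1)}$. By (20), all these networks have $o(k)$ nodes, so $\Phi_n\le Cn_1$.

Theorem 4.2 and (20) now give the bound on $r_n$. By Markov's inequality, $B_n^+\le\lambda^Cn_1$ with probability tending to one. Then (11) for $q=\pi$, together with (1), gives the bound on $\operatorname{ex}(\tilde C)$.

With probability tending to one, Propositions A.8 and A.9 also apply with $N\le N_*$. We work on this event. It gives
$$E[n\rho+n\rho_n+T+W](\bar\theta)\le CN_*,\qquad\|\mathcal R\|_2\le C\varsigma,\qquad|\mathcal I|\ge k/2. \tag{22}$$
For $j\in\mathcal I$ we have $s_j^2\asymp1/n$ and $E\|\gamma_j\|^2\le M$. Consequently,
$$c\le v/\varsigma\le C\ \text{ on }\mathcal X,\qquad v/\varsigma\text{ is }C\text{-Lipschitz}. \tag{23}$$
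By (22), the remainder in (13) has absolute mean $O(\varsigma^2)$ under both the uniform and the empirical measure.

**Step 2: the residual is almost orthogonal to each $\chi g_r$.** Let $g=\chi g_r$, and choose $\mathcal J\subset\mathcal I$ with $|\mathcal J|=2n_1$. The mean output of these nodes is $f_{\mathcal J}=\sum_{j\in\mathcal J}m_jE\psi_{\gamma_j}$. By (2) and part 1 of Lemma A.5, it is within $Cn_1/n$ of a member of $\mathcal P$ of supremum norm at most $Cn_1$. Part 2 of that lemma, with $\lfloor n_1/\lambda^C\rfloor$ copies, represents this polynomial using at most $n_1$ nodes at cost $\lambda^Cn_1$.

So, for $|\alpha|\le1$, some network $t_\alpha$ with $2n_1$ nodes, no intercept and cost at most $\lambda^Cn_1$ is within $Cn_1/n$ of $f_{\mathcal J}+\alpha g$. Let $q_\alpha\in\mathcal Q_n$ be $\pi^*$ with the factors indexed by $\mathcal J$ replaced by $q_{t_\alpha}$.

By convexity and independence, replacing the random output of these nodes by its mean cannot increase the expectation of $\Lambda$. Using (6) and $b''\le1/4$,
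$$
\begin{aligned}
0\le F(q_\alpha)-F(\pi^*)&\le E[\Lambda(\eta_\theta+\alpha g)-\Lambda(\eta_\theta)]+\lambda^Cn_1\\
&\le\alpha\sum_i\{\sigma(\hat\eta(x_i))-y_i\}g(x_i)+n\alpha^2/8+\lambda^Cn_1 .
\end{aligned}
$$
Take $\alpha=\pm\varsigma/\lambda$. By (20), the sum is $o(n\varsigma)$. Also $\sum_i\{y_i-\sigma(\eta_0(x_i))\}g(x_i)=O_P(\sqrt n)$, which is $o_P(n\varsigma)$ because $a>1/2$. Hence $n^{-1}\sum_i(g\mathcal R)(x_i)=o_P(\varsigma)$.

Now apply $\mathbb D_n$ to $g$ times each term of (13). The first term gives $O(\varsigma^2)$, by (9) and (22), and so does the remainder. In the second term, $g\sigma''(\eta_0)$ is bounded and nonrandom, while by (23) $v/\varsigma$ lies in a fixed compact subset of $C(\mathcal X)$. A finite net and Chebyshev's inequality show that this term gives $o_P(\varsigma)$. Therefore
$$\int\chi g_r\mathcal R=o_P(\varsigma),\qquad r=1,2,3. \tag{24}$$

**Step 3: the residual is correlated with $G$.** Let $w=\sigma'(\eta_0)$, which is bounded below. We integrate (13) against $\chi G/w$.

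For the first term, let $\mathcal G$ be the $\pi^*$-event $\{[n\rho+T+W](\bar\theta)\le\lambda N_*\}$. By (22), its complement has probability $O(1/\lambda)$. By the Cauchy–Schwarz inequality, the complement contributes $o(\varsigma)$.

On $\mathcal G$, put $\Delta=\eta_{\bar\theta}-\eta_0$ and apply Lemma B.1 with $N_0=\lambda N_*$. Part 2 and the bound $\rho(\bar\theta)\le\lambda\varsigma^2$ give $\int\chi|\Delta|1\{|\Delta|>1\}\le\lambda^C\varsigma^2$. Since $|\sigma(\eta_{\bar\theta})-\sigma(\eta_0)-w\Delta|\le C\min(\Delta^2,|\Delta|)$, it follows that
$$\int\chi\,|\sigma(\eta_{\bar\theta})-\sigma(\eta_0)-w\Delta|\le\lambda^C\varsigma^2=o(\varsigma),\qquad\int\chi|\Delta|\le C\lambda^{1/2}\varsigma .$$

By part 1 of the lemma, Step 1 and $\chi f=0$, the function $\chi\Delta$ is within $2/n$ of a trigonometric polynomial with at most $\lambda^CN_*$ frequencies. Each coefficient of this polynomial is bounded by its $L_1$ norm, which is at most $C\lambda^{1/2}\varsigma$. By (21), $|\int_{\mathcal X}Ge^{i\omega^\top x}dx|\le C\Omega^{-3d/2}$ for every $\omega$. So, by (20),
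$$\Big|\int\chi G\Delta\Big|\le\lambda^CN_*\Omega^{-3d/2}\varsigma+2/n=o(\varsigma).$$
The first term of (13) therefore contributes $o(\varsigma)$.

Since $\sigma''(u)/\sigma'(u)=-\tanh(u/2)$, the second term contributes $-\frac12\int\chi vG\tanh(\eta_0/2)$. Let $\Gamma$ be the multilinear polynomial that agrees on $\{\pm1\}^3$ with
$$z_1z_2z_3\tanh\{h(z_1+z_2+2z_3)/2\}.$$
At flat points, $G\tanh(\eta_0/2)=\Gamma(g_1,g_2,g_3)+O(\varsigma)$. The constant term of $\Gamma$ is
$$(\tanh2h-2\tanh h)/4<0 .$$
Every other monomial contains a factor $\phi(x^{(l)})$ for some $l$. As a function of $x^{(l)}$, $\chi v/\varsigma$ is supported in $I$ and is $C\lambda$-Lipschitz, so its Fourier coefficients have absolute sum at most $C\lambda$. By (21), each such monomial integrates against $\chi v$ to $O(\lambda\Omega^{-1/2}\varsigma)=o(\varsigma)$. With (23), we conclude that, with probability tending to one,
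$$\int\chi G\mathcal R/w\ge c\varsigma. \tag{25}$$

**Step 4: misclassification.** Let $c_j=2+2\cosh(jh)$. On $\{\pm1\}^3$,
$$\frac{z_1z_2z_3}{\sigma'(h(z_1+z_2+2z_3))}=\frac{c_2+c_4}2(z_1+z_2)-c_2z_3+(c_0+2c_2+c_4)\,z_31\{z_1=z_2=-z_3\}.$$
To check this, note that both sides are odd. For $z_3=1$, both equal $c_4,-c_2,c_0$ when $z_1+z_2=2,0,-2$ respectively.

Let $\mathcal Z$ be the set of flat points with $g_1=g_2=-g_3$. Substitute $z_r=g_r(x)$, multiply by $\chi\mathcal R$ and integrate. By (22), the non-flat points and the term $\varepsilon\varsigma g_3$ in $\eta_0$ affect the result by $o(\varsigma)$. Then (24) and (25) give a constant $c'>0$, independent of $\varepsilon$, such that
$$\int_{\mathcal Z}\chi g_3\mathcal R\ge c'\varsigma$$
with probability tending to one. Since $\|\mathcal R\|_2\le C\varsigma$, the Cauchy–Schwarz inequality shows that
$$\mathcal Z'=\{x\in\mathcal Z:g_3\mathcal R\ge c'\varsigma/2\}$$
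has measure at least $(c'/2C)^2$.

Choose $\varepsilon=\min(1,c')$. On $\mathcal Z'$ we have $g_3\eta_0=-\varepsilon\varsigma<0$, whereas
$$g_3\{\sigma(\hat\eta)-\tfrac12\}\ge c'\varsigma/2-\varepsilon\varsigma/4>0 .$$
So $\hat C\ne C^{\rm Bayes}$ on $\mathcal Z'$. By (1), $\operatorname{ex}(\hat C)\ge|\mathcal Z'|\tanh(\varepsilon\varsigma/2)\ge c\varsigma$. ∎

### B.3 Proof of Theorem 4.4

Part 1 is Proposition B.2 with $I=[0,1]$, $h=1$ and $f=0$.

For part 2, take disjoint closed intervals $I_1,I_2,\dots$ of positive length in $[0,1]$. Start with $f_1=0$ and $h_1=1/2$. At stage $l$, apply Proposition B.2 to $(I_l,h_l,f_l)$. Choose a sample size $n^{(l)}$, larger than the previous one, at which $\varsigma\le h_l$, the constant $c$ exceeds $2/\log n^{(l)}$, and the two conclusions hold with probability at least $1-1/l$. Let $f_{l+1}$ be the corresponding truth, and put $h_{l+1}=\min\{h_l/2,(n^{(l)})^{-3}\}$.

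The increment $f_{l+1}-f_l$ is smooth, is bounded by $4h_l$, and vanishes on $I_j^p$ for all $j>l$. So the construction can continue, and $f_l$ converges uniformly to a continuous $\eta_0$ with
$$\|\eta_0-f_{l+1}\|_\infty\le8(n^{(l)})^{-3}.$$
At $n=n^{(l)}$, replacing $f_{l+1}$ by $\eta_0$ changes the law of the sample by $O(n^{-2})$ in total variation. It changes the excess risk of any classifier by $O(n^{-3})$. Both inequalities therefore hold for $\eta_0$ along this subsequence, with probability tending to one. ∎
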